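# The Price of Robustness in Choice Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Johnson and Agarwal [1] showed that regret of order $\sum_i \Delta_i^{-1}\log T$ is optimal on multinomial logit (MNL) instances, among algorithms that work under every choice model with a generalized Condorcet winner. We ask how much of this regret is due to the instance, and how much is paid for robustness to other models. Almost all of it can be paid for robustness. With $n$ arms of weights $1,\frac12,\frac14,\dots$, a robust algorithm needs $\Theta(n\log T)$ regret, while an algorithm that trusts the MNL model needs only $\Theta(\log n\cdot\log T)$. More generally, we give an explicit formula for the optimal coefficient of $\log T$, up to universal constants. It covers every MNL instance, every choice set size, and every level $\varepsilon$ of misspecification that the algorithm must tolerate.

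## A Organization

Section B states the question and our results, and Section C compares them with earlier work. Section D proves the lower bound (Theorem 1). Section E proves a concentration inequality for races between two arms. Section F presents our algorithm and proves its regret bound (Theorem 2). Section G shows why anchor-based algorithms cannot attain this bound. Section H contains a technical fact used throughout.

## B Problem Setting and Main Results

**Choice bandits.** We use the setting of [1]. There are $n$ arms and a size bound $2\le k\le n$. In trial $t$ the learner plays a set $S_t\subseteq[n]$ with $1\le|S_t|\le k$, and observes arm $i\in S_t$ with probability $P_{i|S_t}$. An arm $i^*$ is a *generalized Condorcet winner* (GCW) if $P_{i^*|S}>P_{i|S}$ whenever $i^*,i\in S$ are distinct. The models that have a GCW form the *GCC class*.

Let $\Delta_i=P_{i^*|\{i^*,i\}}-P_{i|\{i^*,i\}}$. The two notions of regret in [1] are
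$$r(S)=\sum_{i\in S}\big(P_{i^*|S\cup\{i^*\}}-P_{i|S\cup\{i^*\}}\big),\qquad r_{\rm DB}(S)=\sum_{i\in S}\Delta_i .$$
Their sums over $T$ trials are $R(T)$ and $R_{\rm DB}(T)$. An algorithm is *strongly consistent* under a class if, for every model in the class and every $a>0$, its expected regret is $o(T^a)$. Both regrets vanish only at $\{i^*\}$, so they define the same property. Logarithms are natural, and all constants hidden by $O,\Omega,\Theta$ in our results are universal.

**MNL instances.** An MNL model has utilities $v_i$, weights $w_i=e^{v_i}$, and probabilities $P_{i|S}=w_i/W_S$, where $W_S=\sum_{j\in S}w_j$. An *MNL instance* is an MNL model with a unique best arm. For the analysis only, we take $0=v_1>v_2\ge\dots\ge v_n$ and write
$$\theta_i=-v_i,\qquad g_l=v_{l-1}-v_l .$$
Then $\Delta_i=\tanh(\theta_i/2)$, and
$$0.4\min\{\theta_i,1\}\le\Delta_i\le\min\{\theta_i,1\},\qquad \sum_{i\in S}\frac{1-w_i}{1+W_S}\le r(S)\le r_{\rm DB}(S). \tag{B.1}$$

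**The question.** The MNL lower bound of [1] compares an MNL instance with alternatives that need not be MNL. Is the bound still true if those alternatives are excluded? If not, how much robustness does it take to restore it?

For $\varepsilon\in[0,1]$, let $\mathcal M_\varepsilon$ be the class of GCC models $P$ for which some MNL model $Q$ satisfies $|P_{i|S}-Q_{i|S}|\le\varepsilon$ for all $S$ and $i\in S$. Thus $\mathcal M_0$ is the class of MNL instances and $\mathcal M_1$ is the whole GCC class.

**Definition 1.** The *depth* of arm $i\ge2$ in an MNL instance is the unique $L_i\in(0,i)$ satisfying
$$L_i=\sum_{l=2}^{i}\min\Big\{g_l,\ \log\frac{ei}{L_i}\Big\}.$$
With $\lambda=\log(e/\varepsilon)\in[1,\infty]$, define
$$\Lambda_\varepsilon=\sum_{i=2}^n\frac1{\min\{L_i,\lambda\}} .$$

The depth is the distance from the best arm after long gaps have been truncated. By Fact 1 it is well defined, and
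$$\min\{\theta_i,1\}\le L_i\le\min\{\theta_i,i\},\qquad L_2\le\dots\le L_n. \tag{B.2}$$
In particular, $\Lambda_1=\Theta(\sum_{i\ge2}1/\Delta_i)$.

**Theorem 1.** *Let $2\le k\le n$ and $\varepsilon\in[0,1]$. Any algorithm that is strongly consistent under $\mathcal M_\varepsilon$ satisfies, on every MNL instance,*
$$\liminf_{T\to\infty}\frac{\mathbf E[R(T)]}{\log T}\ge\frac{\Lambda_\varepsilon}{13}.$$

**Theorem 2.** *Given only $n$ and $\varepsilon$, the Ladder Elimination algorithm plays sets of at most two arms and satisfies, on every MNL instance and for all $T\ge2$,*
$$\mathbf E[R(T)]\le\mathbf E[R_{\rm DB}(T)]=O\big(\Lambda_\varepsilon\log T+n\log^3n\big).$$
*Under every model in $\mathcal M_\varepsilon$ it has $\mathbf E[R_{\rm DB}(T)]=O(\sum_{i\ne i^*}\Delta_i^{-1}\log T+n\log^3n)$, so it is strongly consistent under $\mathcal M_\varepsilon$.*

The optimal coefficient of $\log T$ is therefore $\Theta(\Lambda_\varepsilon)$, for both regrets and every $k$. Table 1 gives examples.

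| Weights | Order of $\Lambda_0$ (MNL) | Order of $\Lambda_1$ (GCC) |
|---|---|---|
| $w_2=\dots=w_n=e^{-\theta}$, $\theta\le1$ | $n/\theta$ | $n/\theta$ |
| $w_2=\dots=w_n=e^{-\theta}$, $\theta\ge1$ | $n/\min\{\theta,\log n\}$ | $n$ |
| $w_i=1/i$ | $n/\log n$ | $n$ |
| $w_i=e^{1-\sqrt i}$ | $\sqrt n$ | $n$ |
| $w_i=2^{1-i}$ | $\log n$ | $n$ |

Table 1: The optimal coefficient of $\log T$ under the two extreme consistency requirements.

The last row has a simple explanation. Under MNL, log-odds add along the chain $1,2,\dots,i$. If arm $i$ were the best, they would sum to at most zero, yet each link is measured to be near $\log2$. The $i-1$ links share the work of refuting this, so each needs only about $(\log T)/i$ trials. The same links serve all arms, and the total cost is a harmonic sum.

**Corollary 3** (Price of robustness). *The supremum of $\Lambda_1/\Lambda_\varepsilon$ over MNL instances with $n$ arms is*
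$$\Theta\Big(\min\Big\{\frac n{\log n},\ \log\frac e\varepsilon\Big\}\Big).$$

*Proof.* We have $\Lambda_1\le\Lambda_\varepsilon+n$, and (B.2) gives $\Lambda_\varepsilon\ge\max\{\sum_{i=2}^n1/i,\ (n-1)/\lambda\}$. This proves the upper bound. For $w_i=2^{1-i}$ we have $L_i=(i-1)\log2$, so $\Lambda_1\ge n-1$ and $\Lambda_\varepsilon=O(\log n+n/\lambda)$. $\square$

We have not optimized the constants in Theorem 2, and they are large. The saving also needs a long horizon: for $w_i=2^{1-i}$ and $\varepsilon=0$, our bound improves on $n\log T$ once $\log T\gg\log^3n$.

## C Related Work

To our knowledge, the earlier explicit regret bounds for MNL instances all have a coefficient of $\log T$ that is at least linear in $n$. Table 2 summarizes them.

| Algorithm | Consistent under | Coefficient of $\log T$ on MNL | For $w_i=2^{1-i}$ |
|---|---|---|---|
| WBA [1] | GCC | $O(\sum_i1/\Delta_i)$ | $O(n)$ |
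| RMED [2], Versatile-DB [3] | GCC | $O(\sum_i1/\Delta_i)$ | $O(n)$ |
| MaxMin-UCB [5] | MNL | $O(\sum_i\Delta_i/\Delta_2^2)$ | $O(n)$ |
| **This paper** | $\mathcal M_\varepsilon$ | $\Theta(\Lambda_\varepsilon)$ | $\Theta(\log n+n/\lambda)$ |

Table 2: Regret bounds with winner feedback.

**Choice bandits:** The Winner Beats All (WBA) algorithm and the MNL lower bound of [1] correspond to $\varepsilon=1$. The constant in the proof of that lower bound depends on the ratio of the extreme weights, and the upper bound has an additive term $O(n^2\log n/\Delta_2^2)$. In contrast, our constants are universal and our additive term is nearly linear.

**Dueling and multi-dueling bandits:** Komiyama et al. [2] found the optimal coefficient for duels with a Condorcet winner, and showed that assuming a total order does not reduce it. The rate $\sum_i\Delta_i^{-1}\log T$ is attained in finite time for duels in [3], and for multi-dueling feedback in [4]. We show that the MNL assumption, unlike a total order, can reduce the dependence on $n$ exponentially.

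**Combinatorial bandits with relative feedback:** Saha and Gopalan [5, Theorem 3] give a lower bound linear in $n$ for MNL-consistent algorithms. It is worded for every instance, but its proof uses equal suboptimal weights, and [1] describes it as a worst-case bound. Theorem 2 shows that it cannot hold on every instance. For $w_i=2^{1-i}$ it would give the coefficient $n-1$, while the regret used in [5] is at most $2r_{\rm DB}$.

**Structured bandits:** Graves and Lai [6] and Combes et al. [7] express optimal regret coefficients as values of semi-infinite linear programs. Lattimore and Szepesvári [8] showed that optimism can be far from this optimum in linear bandits. Our lower bound is a dual solution of such a program, and our two theorems evaluate it up to constants.

**Identification and estimation (PAC setting):** Comparisons among suboptimal arms are used for Condorcet winner identification in [9], and fixed-confidence top-$k$ identification from duels is studied in [10]. Our algorithm borrows several ideas from other work. Guessing a structure and then verifying it is due to Karnin [11]. Grouping arms around sorted representatives appears in noisy ranking [12] and in MNL estimation [13]. Estimating a weight ratio by sampling until a reference option is chosen is used in [14].

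## D Proof of Lower Bound (Theorem 1)

We use the following standard change of measure lemma. Let $N_S(T)$ be the number of plays of $S$, and let $P_S$ be the choice distribution on $S$.

**Lemma 4** ([15]). *Suppose that an algorithm is strongly consistent under a class containing $P$ and $Q$, and that their GCWs differ. Then*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_S\mathbf E_P[N_S(T)]\,KL(P_S,Q_S)\ge1 .$$

Indeed, by [15] the sum is at least $(1-\mathbf E_PZ)\log\frac1{1-\mathbf E_QZ}-\log2$ for every $[0,1]$-valued function $Z$ of the first $T$ trials. Take $Z$ to be the fraction of trials in which the GCW of $Q$ is played alone.

The usual alternative for arm $i$ raises its utility to the top, which is expensive when $\theta_i$ is large. We first shorten the long gaps above $i$, so that it has less distance to travel. Put $\tau_i=\log(ei/L_i)>1$ and
$$t_{il}=\begin{cases}\min\{g_l,\ \tau_i+\log(i/l)\},&2\le l\le i,\\ g_l,&l>i,\end{cases}\qquad H_i=\sum_{l=2}^it_{il}.$$
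We say that $i$ *shortens* $l$ if $t_{il}<g_l$. Note that $t_{il}\ge\min\{g_l,1\}$, so only gaps longer than 1 are shortened.

**Lemma 5** (Shortened gaps). *For every $i$ we have $H_i\le3L_i$. For every $l$ we have $\sum_{i\text{ shortens }l}e^{-t_{il}}/L_i\le1$.*

*Proof.* Let $N$ be the number of $l\le i$ with $g_l>\tau_i$. By Definition 1, $N\le L_i/\tau_i$. The function $x\log(ei/x)$ increases on $(0,i]$, so
$$H_i-L_i\le\log\frac{i^N}{N!}\le N\log\frac{ei}N\le\frac{L_i}{\tau_i}(\tau_i+\log\tau_i)\le2L_i ,$$
where $N\log(ei/N)$ is read as 0 if $N=0$.

If $i$ shortens $l$, then $i\ge l$ and $e^{-t_{il}}/L_i=l/(ei^2)$. The sum over $i\ge l$ is at most $l/(e(l-1))<1$. $\square$

*Proof of Theorem 1.* For each $i\ge2$ we construct an alternative $Q^i$, such that for every set $S$,
$$\sum_{i=2}^n\frac{KL(P_S,Q^i_S)}{\min\{L_i,\lambda\}}\le13\,r(S). \tag{D.1}$$
Write $W=W_S$. We will use the inequality $\min\{x,1/W\}\le(1+x)/(1+W)$ for $x\ge0$.

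*Arms with $L_i\le\lambda$.* Let $U^i$ be the MNL model with utilities $u_j=-\sum_{l=2}^jt_{il}\ge v_j$. Obtain $Q^i$ from $U^i$ by raising the utility of arm $i$ from $-H_i$ to 0. Then
$$KL(P_S,Q^i_S)=KL(P_S,U^i_S)+\mathbb 1[i\in S]\,D_i,$$
where
$$D_i=\log\Big(1+\frac{1-e^{-H_i}}{\sum_{j\in S}e^{u_j}}\Big)-\frac{w_i}{W}H_i .$$

We first bound $D_i$ for $i\in S$. If $\theta_i\le1$, nothing is shortened, so $H_i=L_i=\theta_i$ and $W\ge1/e$. Using $1-w_i\le\theta_i$, we get
$$D_i\le\frac{1-w_i-w_i\theta_i}W\le\frac{\theta_i(1-w_i)}W\le4L_i\,\frac{1-w_i}{1+W}. \tag{D.2}$$
If $\theta_i>1$, then $L_i\ge1$ and $1-w_i\ge1-1/e$. Since $\sum_{j\in S}e^{u_j}\ge\max\{e^{-H_i},W\}$, Lemma 5 gives
$$D_i\le\min\Big\{H_i,\frac1W\Big\}\le\frac{4L_i}{1+W}\le7L_i\,\frac{1-w_i}{1+W}. \tag{D.3}$$

We next bound the cost of shortening. Let $a=\min S$. The distribution $U^i_S$ has weights $w'_j=w_ae^{u_j-u_a}\ge w_j$ for $j\in S$. Hence
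$$KL(P_S,U^i_S)\le\log\frac{\sum_{j\in S}w'_j}{W}\le\sum_{j\in S}\frac{w'_j-w_j}{W}.$$
We have $w'_j=w_j$ unless $i$ shortens some $l\in(a,j]$. In that case $u_a-u_j\ge t_{il}+b(l,j)$, where $b(l,j)$ counts the indices $l'\in(l,j]$ with $g_{l'}>1$. Also $w_a/W\le2/(1+W)$, because $w_a\le\min\{1,W\}$. Therefore
$$KL(P_S,U^i_S)\le\frac2{1+W}\sum_{j\in S}\ \sum_{l\le j:\ i\text{ shortens }l}e^{-t_{il}-b(l,j)} .$$
Divide by $L_i$, sum over $i$, and apply Lemma 5:
$$\sum_i\frac{KL(P_S,U^i_S)}{L_i}\le\frac2{1+W}\sum_{j\in S}\ \sum_{l\le j:\ g_l>1}e^{-b(l,j)}\le6\sum_{j\in S}\frac{1-w_j}{1+W}. \tag{D.4}$$
For the last step, the values $b(l,j)$ in the inner sum are distinct nonnegative integers, so that sum is at most $1/(1-1/e)$. It is empty unless $\theta_j>1$, in which case $1-w_j\ge1-1/e$.

*Arms with $L_i>\lambda$.* Here $\varepsilon>0$ and $\theta_i>1$. Let $Q^i_S=P_S$ if $i\notin S$. Otherwise let
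$$Q^i_S=\gamma_SP_S+(1-\gamma_S)\delta_i,\qquad\gamma_S=\max\Big\{\frac W{1+W},\frac\varepsilon e\Big\},$$
where $\delta_i$ is the point mass at $i$. Replacing $\gamma_S$ by $W/(1+W)$ gives the MNL model in which $w_i$ is increased by 1, and changes each probability by at most $\varepsilon$. Arm $i$ has the largest weight in that model, and $\varepsilon/e<1/2$. So $i$ is the most likely choice for either value of $\gamma_S$. Hence $Q^i\in\mathcal M_\varepsilon$, and its GCW is $i$. For $i\in S$,
$$KL(P_S,Q^i_S)\le\log\frac1{\gamma_S}\le\min\Big\{\lambda,\frac1W\Big\}\le\frac{2\lambda}{1+W}\le4\lambda\,\frac{1-w_i}{1+W}. \tag{D.5}$$

*Conclusion.* Inequalities (D.2)–(D.5) and (B.1) give (D.1). In the first construction arm $i$ ties with arm 1, so we raise it slightly further. There are finitely many sets, and $r(S)>0$ whenever $|S|\ge2$. Hence (D.1) persists with $13+\eta$ in place of 13, for any given $\eta>0$. Now multiply by $\mathbf E_P[N_S(T)]$, sum over $S$, apply Lemma 4 to each $Q^i$, and let $\eta\to0$. $\square$

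## E A Concentration Inequality for Races

For arms $a,b$, a *handicap* $z\in\mathbb R$ and an integer $m\ge1$, define $\mathrm{Race}(a,b,z,m)$ as follows. Play $\{a,b\}$ until $a$ has been chosen $A$ times or $b$ has been chosen $B$ times, where
$$A=\lceil3me^{\max\{z,0\}}\rceil,\qquad B=\lceil3me^{\max\{-z,0\}}\rceil .$$
The arm that reaches its target wins. A race lasts at most $A+B-1\le6me^{|z|}$ trials.

**Lemma 6.** *Under any choice model, let $h=\log(P_{a|\{a,b\}}/P_{b|\{a,b\}})$. Then*
$$\Pr(a\text{ wins})\le e^{m(h-z+1)},\qquad\Pr(b\text{ wins})\le e^{m(z-h+1)} .$$

*Proof.* The claim is trivial if $h=\pm\infty$. Otherwise, in an infinite sequence of plays, let $Z$ count the choices of $a$ before the $B$-th choice of $b$. This negative binomial variable has generating function $(1-e^h(x-1))^{-B}$, so
$$\mathbf E[Z(Z-1)\cdots(Z-m+1)]=B(B+1)\cdots(B+m-1)\,e^{mh}.$$
Arm $a$ wins exactly when $Z\ge A$. By Markov's inequality,
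$$\Pr(Z\ge A)\le\Big(\frac{B+m-1}{A-m+1}\,e^h\Big)^m\le(2e^{h-z})^m .$$
The second bound follows by symmetry. $\square$

The exponent is linear in $h$ on the whole real line. Under MNL, these bounds therefore telescope along any path of independent races.

We say that a race *errs* if $a$ wins although $h\le z-2$, or $b$ wins although $h\ge z+2$. By Lemma 6, a race errs with probability at most $e^{-m}$.

## F Proof of Regret Bound for Ladder Elimination (Theorem 2)

We use one published result as a subroutine. On a set $\mathcal K$ of arms with Condorcet winner $i^*$, Versatile-DB [3] has expected regret
$$\mathbf E[R_{\rm DB}(N)]=O\Big(\sum_{i\in\mathcal K\setminus\{i^*\}}\frac{\log N}{\Delta_i}\Big)\qquad\text{for all }N\ge2. \tag{F.1}$$
We implement a duel of an arm with itself by playing the singleton.

**Algorithm (Ladder Elimination).** Let $m_0=\lceil\log(6n^3)\rceil$ and $\mu=\lambda-3$. The algorithm runs in epochs with parameters $\beta=1,2,4,\dots$. Each epoch starts afresh with all $n$ arms and has four steps.

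**Step 1 (build a ladder).** Maintain an ordered list of *rungs*, starting with one arbitrary arm. Insert each other arm $j$ by binary search, comparing it with a rung $a$ as follows.

- If $j$ wins $\mathrm{Race}(j,a,7,m_0)$, continue the search above $a$.
- Otherwise, if $a$ wins $\mathrm{Race}(a,j,7,m_0)$, continue below $a$.
- Otherwise, *attach* $j$ to $a$ and stop.

If the search ends without an attachment, $j$ becomes a rung at the position found. Let $a_0,\dots,a_q$ be the final rungs from top to bottom. The rung $a_s$ and the arms attached to it have *level* $s$. List all $n$ arms in order of increasing level.

**Step 2 (measure the ladder).** For $1\le s\le q$ and each integer $1\le y\le\lceil\log(en/s)\rceil$, run $\mathrm{Race}(a_{s-1},a_s,y+6,m_0)$. Let $\hat g_s$ be the largest $y$ for which $a_{s-1}$ wins, or 1 if there is none.

**Step 3 (discard blocks).** For each power of two $p$ with $2\le p\le n$, *block* $p$ consists of the arms in positions $p,\dots,\min\{2p-1,n\}$ of the list. Let $s_p\le p-1$ be the level of the arm in position $p$. If $s_p=0$, set $\hat L_p=0$. Otherwise let $\hat L_p\in(0,p)$ solve
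$$\hat L_p=\sum_{s=1}^{s_p}\min\{\hat g_s,\hat\tau_p\},\qquad\hat\tau_p=\log\frac{ep}{\hat L_p}.$$
Put $Y_p=\min\{\hat L_p,\mu\}$. If $Y_p<28$, keep the block. Otherwise form the following edges, each with a label $t$:

- $(a_{s-1},a_s)$ for $1\le s\le s_p$, with $t=\min\{\hat g_s,\hat\tau_p,\mu\}$;
- $(a_{s-1},a_s)$ for $s>s_p$ up to the largest level in the block, with $t=0$;
- $(a,j)$ for each arm $j$ in the block that is attached to a rung $a$, with $t=-13$.

On each edge $(a,b)$ run $\mathrm{Race}(a,b,t+2,m_p)$, where $m_p=m_0+\lceil2\beta/Y_p\rceil$. Discard the block if the first arm of every edge wins.

**Step 4 (play the survivors).** Run Versatile-DB for $\lceil e^\beta\rceil$ trials on the set $\mathcal K$ of arms that were not discarded. This set contains at least the first arm of the list.

Since $\hat g_s\ge1$, Fact 1 shows that $\hat L_p$ is well defined and that
$$s_p\le\hat L_p. \tag{F.2}$$
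The cost of an epoch is governed by the quantity
$$X=\sum_p\frac p{\max\{Y_p,28\}}\le n .$$
The proof of Theorem 2 rests on three lemmas about a single epoch.

**Lemma 7** (The best arm is rarely discarded). *Under every model in $\mathcal M_\varepsilon$, we have $\Pr(i^*\notin\mathcal K)\le e^{-\beta}$.*

**Lemma 8** (Time spent in races). *Under every model, Steps 1–3 use at most $6n^2$ races and $O(\beta X+n\log^2n)$ trials.*

**Lemma 9** (The ladder recovers the depths). *On an MNL instance, with probability at least $1-1/n$, we have $X\le58\Lambda_\varepsilon$ and $|\mathcal K|\le1+28X$.*

*Proof of Theorem 2.* Every trial has $r_{\rm DB}\le2$. By Lemma 7, the event $i^*\notin\mathcal K$ contributes at most $2\lceil e^\beta\rceil e^{-\beta}\le4$ to the expected regret of Step 4. By Lemma 8 and (F.1), the expected regret of an epoch is
$$O\Big(\beta\,\mathbf E\Big[X+\sum_{i\in\mathcal K\setminus\{i^*\}}\frac1{\Delta_i}\Big]+n\log^2n\Big). \tag{F.3}$$
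Under any model in $\mathcal M_\varepsilon$, the expectation in (F.3) is $O(\sum_{i\ne i^*}1/\Delta_i)$, since $X\le n$.

On an MNL instance, (B.1) and (B.2) give $1/\Delta_i\le2.5(1/L_i+1)$. The sum in (F.3) is then at most $2.5(\Lambda_\varepsilon+|\mathcal K|)$. We always have $X,|\mathcal K|\le n$ and $\Lambda_\varepsilon\ge1/2$. Hence Lemma 9 shows that the expectation is $O(\Lambda_\varepsilon)$.

An epoch can start within the first $T$ trials only if $\beta\le2\log T$, and these values of $\beta$ sum to at most $4\log T$. There are $O(\log n)$ epochs with $\beta\le n^2$, and their additive terms total $O(n\log^3n)$. In every later epoch $n\log^2n=O(\beta)$, so the additive term is absorbed by the first term. Summing (F.3) proves both bounds. $\square$

### F.1 Proof of Lemma 7

Condition on Steps 1 and 2. We make no assumption that their outcomes are accurate. Suppose that $i^*$ lies in a block $p$ with $Y_p\ge28$, as otherwise it is kept. Then $\mu\ge28$ and $\varepsilon=e^{-\mu-2}$.

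Let $u$ be the utilities of an MNL model within $\varepsilon$ of the true model. For an edge $f=(a,b)$, let $u_f=u_a-u_b$, let $h_f$ be its true log-odds, and let $t_f$ be its label. If $|u_f|\le\mu$, both MNL probabilities on this pair are at least $e^{-\mu}/2\ge3\varepsilon$. The true odds are then at most twice the MNL odds. By this and monotonicity,
$$h_f\le\max\{u_f,-\mu\}+1\qquad\text{whenever }u_f\le\mu. \tag{F.4}$$

Consider the path of edges from $a_0$ to $i^*$. It contains every edge of the first kind and at most one edge of the third kind. Hence
$$\sum_ft_f\ge\min\{\hat L_p,\mu\}-13=Y_p-13 .$$
Since $i^*$ is the GCW, the MNL probability that $a_0$ beats $i^*$ is at most $1/2+\varepsilon$. This gives $\sum_fu_f=u_{a_0}-u_{i^*}\le1$.

By Lemma 6, the first arm of $f$ wins its race with probability $\pi_f\le e^{m_p(h_f-t_f-1)}$. There are two cases.

- Some edge of the path has $u_f<-\mu$. Then (F.4) and $t_f\ge-13$ give $\pi_f\le e^{m_p(13-\mu)}\le e^{m_p(14-Y_p)}$.
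- Every edge of the path has $u_f\ge-\mu$. Then $\pi_f\le e^{m_p(u_f-t_f)}$. This follows from (F.4) if $u_f\le\mu$, and from $t_f\le\mu$ otherwise. Thus $\prod_f\pi_f\le e^{m_p(14-Y_p)}$.

The races are independent. In both cases the block is discarded with probability at most $e^{m_p(14-Y_p)}\le e^{-m_pY_p/2}\le e^{-\beta}$. $\square$

### F.2 Proof of Lemma 8

Step 1 uses at most $2n\lceil\log_2n\rceil\le2n^2$ races, each of length $O(m_0)$. Step 2 uses at most $n\lceil\log(en)\rceil\le n^2$ races, and those for a given $s$ take $O(m_0n/s)$ trials in total. So these two steps take $O(n\log^2n)$ trials.

In Step 3, all levels in block $p$ are below $2p$, so the block has at most $3p$ edges. This gives at most $6n\le3n^2$ races overall. Edges of the second and third kinds take $O(m_p)$ trials each. By (F.2), the labels of the edges of the first kind satisfy
$$\sum_fe^{t_f}\le s_pe^{\hat\tau_p}=\frac{s_p\,ep}{\hat L_p}\le ep .$$
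A tested block therefore takes $O(pm_p)=O(pm_0+\beta p/Y_p)$ trials. Summing over $p$ completes the proof. $\square$

### F.3 Proof of Lemma 9

Given the past, each race errs with probability at most $e^{-m_0}$. By Lemma 8 and a union bound, with probability at least $1-1/n$ no race errs. We work on this event, and write $G_s=v_{a_{s-1}}-v_{a_s}$.

A new rung has been compared with each of its neighbors during its binary search. Step 1 therefore ensures that
$$G_s>5,\qquad|v_j-v_a|<9\ \text{ whenever $j$ is attached to $a$}. \tag{F.5}$$
In Step 2, a win of $a_{s-1}$ at $y$ implies $G_s>y+4$, and a loss implies $G_s<y+8$. Together with (F.5), this gives
$$G_s>\hat g_s+4,\qquad\text{and either}\quad\hat g_s\ge\log(en/s)\quad\text{or}\quad G_s<\hat g_s+9. \tag{F.6}$$

By (F.5) and (F.6), the log-odds of every edge in Step 3 exceed its handicap by more than 2. So every block with $Y_p\ge28$ is discarded, and $|\mathcal K|\le1+28X$.

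We now show that
$$L_p\le18+28\hat L_p. \tag{F.7}$$
At least $p$ arms have level at most $s_p$, so $v_p>v_{a_{s_p}}-9$. Also $v_1<v_{a_0}+9$. If $s_p=0$, then $L_p\le\theta_p\le18$ and we are done. Otherwise we may assume $L_p>\hat L_p$, and then Definition 1 gives
$$L_p\le\sum_{l=2}^p\min\{g_l,\hat\tau_p\}.$$

View the gap $g_l$ as the interval $[v_l,v_{l-1}]$. The gaps in this sum that lie outside $[v_{a_{s_p}},v_{a_0}]$ have total length at most 18. Each other gap lies in $[v_{a_s},v_{a_{s-1}}]$ for some $s\le s_p$. By (F.5), every utility in that interval is within 9 of an endpoint. So, apart from the longest one, the gaps in it have total length at most 18. Their total contribution is at most
$$18+\min\{G_s,\hat\tau_p\}\le27+\min\{\hat g_s,\hat\tau_p\}\le28\min\{\hat g_s,\hat\tau_p\}.$$
The first inequality uses (F.6) and the bound $\hat\tau_p\le\log(en/s)$, which follows from (F.2). The second uses $\hat g_s,\hat\tau_p\ge1$. Summing over $s\le s_p$ proves (F.7).

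By (F.7) and $\lambda=\mu+3$, we have $\min\{L_p,\lambda\}\le29\max\{Y_p,28\}$. Since the depths are nondecreasing,
$$X\le29\sum_p\frac p{\min\{L_p,\lambda\}}\le58\sum_p\ \sum_{p/2<i\le p}\frac1{\min\{L_i,\lambda\}}\le58\Lambda_\varepsilon .\qquad\square$$

## G Results for Anchored Algorithms

Ladder Elimination obtains its saving by comparing suboptimal arms with each other. This is necessary. Call an algorithm *anchored* on an instance if the expected number of trials with $i^*\notin S_t$ is $o(\log T)$. This is the behavior that the anchor arm of WBA is designed to produce.

**Proposition 10.** *If an algorithm is strongly consistent under $\mathcal M_0$ and anchored on an MNL instance, then $\liminf_{T\to\infty}\mathbf E[R(T)]/\log T\ge\Lambda_1$ on that instance.*

*Proof.* Let $Q^i$ be the MNL model obtained by raising $v_i$ to 0. For $i\in S$, the calculation in (D.2) gives
$$KL(P_S,Q^i_S)\le\frac{1-w_i-w_i\theta_i}{W_S}\le\min\{\theta_i,1\}\,\frac{1-w_i}{W_S}.$$
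For $i\notin S$ the divergence is zero. Hence $\sum_iKL(P_S,Q^i_S)/\min\{\theta_i,1\}\le r(S)$ whenever $1\in S$. The other sets contribute $o(\log T)$ to the sums in Lemma 4. We conclude as in the proof of Theorem 1. $\square$

## H Technical Fact

**Fact 1.** *Let $x_1,\dots,x_s\ge0$ have a positive sum, and let $i>s$. The equation*
$$L=\sum_{l=1}^s\min\{x_l,\log(ei/L)\}$$
*has a unique solution in $(0,i)$. It satisfies $\sum_l\min\{x_l,1\}\le L\le\sum_lx_l$. It does not decrease when $i$ is increased or further terms are appended, provided that $i>s$ still holds.*

*Proof.* On $(0,i]$ the right side is continuous and nonincreasing in $L$. It tends to $\sum_lx_l>0$ as $L\to0$, and it is at most $s<i$ at $L=i$. This gives existence and uniqueness. The bounds hold because $\log(ei/L)>1$. Increasing $i$ or appending terms cannot decrease the right side at any point of $(0,i]$, so it cannot decrease the solution. $\square$
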